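\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rec}{\theta_{\mathrm{rec}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Asymptotic Optimality of Bayesian Subgoal Design\\ via a Convex One-Step Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Poloczek, and Jiang choose subgoals for a reinforcement learning agent by maximizing the knowledge gradient per unit cost. They prove that the recommended design becomes optimal on a finite set of candidates, and nearly optimal on the underlying continuous domain. Their proof, like the related proofs that we know, constructs a limiting posterior and carries the acquisition function to that limit. We give a short proof that needs neither step. Averaging an observation with its mirror image bounds the knowledge gradient from below by a convex function of two quantities: the posterior variance of the difference between two designs, and the range of the posterior mean. Jensen's inequality and a telescoping sum then show that every such difference is learned. The argument allows any Gaussian prior, including a singular one. It also gives a finite-time bound and applies to compact sets of candidates.
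\end{abstract}

\section{Introduction}

When experiments are expensive, it is natural to choose the one whose immediate benefit is largest relative to its cost. The \emph{Bayesian exploratory subgoal design} (BESD) algorithm of \citet{wpj} applies this rule to exploration in reinforcement learning. It measures benefit by the \emph{knowledge gradient}, the expected increase in the largest posterior mean. Nothing in the rule forces exploration, so one may worry that it settles on a poor design. The main result of \citet{wpj} rules this out, and our objective is to prove that result as simply as possible.

The case of two designs illustrates the issue. Suppose that their posterior means differ by $\Delta\ge0$, and that an experiment would shift this difference by $bZ$, where $Z$ is standard normal. The knowledge gradient of the experiment is $\E(|b|Z-\Delta)^+$. It can be small for two reasons: little remains to be learned, or the gap $\Delta$ is large. However, the \emph{average} gap is bounded by a constant of the prior, and the formula is convex in $(|b|,\Delta)$. By Jensen's inequality, only the first reason can drive the average knowledge gradient to zero. We show that the same reasoning works for any number of correlated designs.

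\subsection{Our Contributions}
We prove both theorems of \citet{wpj}. The proof of asymptotic optimality (Theorem~\ref{thm:finite}) consists of one inequality about a single iteration (Lemma~\ref{lem:step}), which we average and sum. Beyond the Gaussian update that defines the algorithm, it uses only Jensen's inequality and, at the very end, the convergence of a scalar martingale. It has no limiting covariance, no uniform integrability argument, no discussion of which experiments are repeated infinitely often, and no separate case for degenerate posteriors.

The guarantee on the continuous domain (Theorem~\ref{thm:cont}) follows from Theorem~\ref{thm:finite} and a Lipschitz estimate for the prior, as it does in the original paper. We prove that estimate for completeness and claim no novelty for it.

\section{Related Work}

Our argument draws on three strands of the literature.

\subsection{Consistency of the Knowledge Gradient}
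Consistency on a finite set is due to \citet{fpd08} for independent normal beliefs and to \citet{fpd09} for correlated ones. \citet{pwf} treat information sources of differing cost, and \citet{wpj} build on their analysis. The proof in \citet{wpj} has four stages. It imports from \citet{pwf} a lemma on the limits of posterior moments. It uses uniform integrability to show that the acquisition value of an experiment repeated infinitely often tends to zero. It deduces the same for all experiments. Finally, it identifies the limiting covariance matrices for which all acquisition values vanish.

The work closest to ours is \citet{bbg}, which covers compact domains and replaces the analysis of repeated experiments by a supermartingale argument. That paper shows that the posterior converges to a random Gaussian measure, verifies regularity conditions that permit passage to the limit, and characterizes the Gaussian measures with zero expected gain. \citet{brb} adapt the method to a cost-weighted, multi-objective setting.

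We take three ideas from these papers, especially \citet{fpd09} and \citet{bbg}: the total expected gain is finite; the unbounded Gaussian tail gives positive value to any experiment that moves two posterior means differently; and it suffices to learn the objective up to an additive constant. What is new, to our knowledge, is to express the second idea as a \emph{jointly convex} inequality at a finite time. Taking expectations then leaves a statement about a sequence of real numbers, and the limiting posterior is never needed.

\subsection{Finite-Time Analysis}
The positive-part formula for two designs is classical \citep[see][]{fpd08}. \citet{wp} analyze the knowledge gradient in finite time through submodularity, and \citet{lg} do so for independent alternatives. Our finite-time bound is a by-product of the consistency proof. Its rate is slow, but it places no condition on the correlations.

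\subsection{Discretization Error}
The constant in Theorem~\ref{thm:cont} comes from Theorem~3.2 of \citet{luh}, who combine Dudley's entropy bound with the Borell--TIS inequality. We follow their route and write out the chaining step.

\section{Problem Formulation}

A subgoal design is a point $\theta\in\Theta\subseteq\R^m$, and the algorithm searches a finite, nonempty set of candidates $\bar\Theta\subseteq\Theta$. An \emph{experiment} $a=(\theta,\tau,q)\in\bar\Theta\times\mathcal T\times\mathcal Q$ trains an agent with design $\theta$ for $\tau$ interactions and averages its score over $q$ replications, at cost $c(a)=q\tau$. Here $\mathcal T$ and $\mathcal Q$ are finite sets of positive integers. We write $\tau_{\min}$ and $\tau_{\max}$ for the extremes of $\mathcal T$, and $q_{\min}=\min\mathcal Q$.

Let $f(\theta,\tau)$ be the mean score. The experiment $a^n=(\theta^n,\tau^n,q^n)$ chosen in iteration $n\ge0$ returns
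\[
y^{n+1}=f(\theta^n,\tau^n)+\sqrt{\lambda(q^n)}\,\varepsilon^{n+1},
\qquad \lambda(q)=\sigma_{\mathrm{env}}^2+\sigma_{\mathrm{rep}}^2/q>0,
\]
where the $\varepsilon^n$ are standard normal and independent of each other and of $f$. The goal is to maximize the score after full training,
\[
F(\theta)=f(\theta,\tau_{\max}).
\]
The reinforcement learning problem enters the theorems only through this model.

\section{Cost-Aware Bayesian Optimization}

We recall the two components of BESD and then state its guarantees.

\subsection{Surrogate Model}
The function $f$ is drawn from a known Gaussian process prior. Let $\E_n$, $\Var_n$, and $\Cov_n$ denote conditioning on the history before $y^{n+1}$ is observed, and let $\mu^n(x)=\E_nF(x)$. We use the standard Gaussian update \citep{rw,fpd09}. Posterior variances never exceed prior variances, and performing $a=(\theta,\tau,q)$ in iteration $n$ gives
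\begin{equation}\label{eq:update}
\mu^{n+1}(x)=\mu^n(x)+s(x)Z,\qquad
s(x)=\frac{\Cov_n\bigl(F(x),f(\theta,\tau)\bigr)}{\sqrt{\Var_nf(\theta,\tau)+\lambda(q)}},
\end{equation}
where $Z$ is standard normal given the history.

\subsection{Acquisition Function}
Let $\mu_*^n=\max_{x\in\bar\Theta}\mu^n(x)$. The knowledge gradient $\nu^n(a)$ is the value that $\E_n\mu_*^{n+1}-\mu_*^n$ takes if $a$ is performed next. BESD chooses its experiments and recommendations by
\begin{equation}\label{eq:policy}
a^n\in\argmax_{a}\frac{\nu^n(a)}{c(a)},\qquad
\rec^N\in\argmax_{\theta\in\bar\Theta}\mu^N(\theta).
\end{equation}
Ties may be broken by any rule based on the history and on independent randomness.

\subsection{Theoretical Analysis}
The following are Theorems~1 and~2 of \citet{wpj}. We prove them in Appendix~\ref{app:proofs}. The first needs no assumption on the prior mean or covariance.

\begin{theorem}\label{thm:finite}
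Under \eqref{eq:policy}, almost surely,
\[
\lim_{N\to\infty}F(\rec^N)=\max_{\theta\in\bar\Theta}F(\theta).
\]
\end{theorem}

For the second, let $\Theta$ be compact, with Euclidean diameter $r$ and convex hull $C$. Suppose that $F$ is centered and that its kernel $k$ has continuous partial derivatives up to order four on a neighborhood of $C$. We take the continuously differentiable version of $F$. Its derivative $\partial_iF$ is a centered Gaussian process with kernel $k^{\partial i}(x,y)=\partial^2k(x,y)/\partial x_i\partial y_i$ \citep[Section~1.4]{at}. Let $\sigma_i^2=\max_{x\in C}k^{\partial i}(x,x)$, and let $L_i$ be a Lipschitz constant of $k^{\partial i}$ in each argument on $C$.\footnote{\citet{wpj} write the maximum defining $\sigma_i$ over $\Theta$. This is the same number for their kernel, which is stationary in $\theta$, and for any kernel when $\Theta$ is convex. In other cases the hull is needed. For $\Theta=\{0,1\}$, $\bar\Theta=\{0\}$, and $F(\theta)=Z(1-\cos\pi\theta)$, the derivative vanishes on $\Theta$. The bound would then not depend on $\delta$, although the loss $2Z^+$ is unbounded.} For $\delta\in(0,1)$, define $L_\delta\in\R^m$ by
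\[
L_\delta^i=\sigma_i\sqrt{2\log(2m/\delta)}+12\sqrt{6m}\,\max\bigl\{\sigma_i,\sqrt{rL_i}\bigr\}.
\]

\begin{theorem}\label{thm:cont}
Let $d=\max_{\theta\in\Theta}\min_{\theta'\in\bar\Theta}\|\theta-\theta'\|$. Under \eqref{eq:policy}, with probability at least $1-\delta$,
\[
\lim_{N\to\infty}F(\rec^N)\ge\max_{\theta\in\Theta}F(\theta)-d\,\|L_\delta\|.
\]
\end{theorem}

Appendix~\ref{app:more} derives a finite-time bound and a version of Theorem~\ref{thm:finite} for compact $\bar\Theta$ from the same argument. Neither is needed for the two theorems.

\section{Conclusion and Future Work}

BESD is asymptotically optimal because uncertainty about any difference between designs guarantees a definite expected gain in the next iteration, while the total expected gain is finite. The proof suggests two questions.
\begin{itemize}
\item \textbf{Sharper rates.} Our finite-time bound decays only logarithmically. It would be interesting to find the true rate for general correlated priors.
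\item \textbf{Estimated hyperparameters.} Like the original theorems, ours concern a fixed and correctly specified prior. If the kernel is refitted during training, the expected gains need not telescope, and a further argument is required.
\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:main}

Write $\osc g=\max_{\bar\Theta}g-\min_{\bar\Theta}g$. Let $R=\E\osc F<\infty$ and $\kappa=\tau_{\max}/\tau_{\min}$, and choose $B>0$ with $B^2\ge\Var F(\theta)+\lambda(q_{\min})$ for all $\theta\in\bar\Theta$. For a standard normal $Z$, define
\[
\psi(v,\rho)=\E\Bigl(\frac{v|Z|}{4B}-\rho\Bigr)^+ .
\]
This function is jointly convex, nondecreasing in $v$, and nonincreasing in $\rho$. It is positive whenever $v>0$, because $Z$ is unbounded. Fix $\theta,\theta'\in\bar\Theta$ and let $D=F(\theta)-F(\theta')$.

\begin{lemma}\label{lem:step}
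In every iteration, $\psi(\Var_nD,\,\osc\mu^n)\le\kappa\,\nu^n(a^n)$.
\end{lemma}

\begin{proof}
Fix the history and let $v=\Var_nD=\Cov_n(D,F(\theta))+\Cov_n(-D,F(\theta'))$. Exchanging $\theta$ and $\theta'$ if necessary, assume that $\Cov_n(D,F(\theta))\ge v/2$. For the experiment $a=(\theta,\tau_{\max},q_{\min})$, the slopes in \eqref{eq:update} then satisfy $s(\theta)-s(\theta')\ge v/(2B)$.

Let $h(z)=\max_{x\in\bar\Theta}\{\mu^n(x)+s(x)z\}$. Since $Z$ is symmetric,
\[
\nu^n(a)=\E_n\Bigl[\frac{h(|Z|)+h(-|Z|)}{2}-h(0)\Bigr].
\]
The bracket is nonnegative because $h$ is convex. Choosing $x=\theta$ in $h(|Z|)$ and $x=\theta'$ in $h(-|Z|)$ shows that it is also at least
\[
\frac{s(\theta)-s(\theta')}{2}\,|Z|+\frac{\mu^n(\theta)+\mu^n(\theta')}{2}-\mu_*^n
\;\ge\;\frac{v|Z|}{4B}-\osc\mu^n .
\]
Hence $\nu^n(a)\ge\psi(v,\osc\mu^n)\ge0$. By \eqref{eq:policy}, $\nu^n(a^n)\ge\nu^n(a)\,c(a^n)/c(a)\ge\nu^n(a)/\kappa$.
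\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $e_n=\E\Var_nD=\E(D-\E_nD)^2$. On $\bar\Theta$ we have $\E_n\min F\le\mu^n\le\E_n\max F$. Thus $\E\osc\mu^n\le R$, and the numbers $\E\mu_*^n$ all lie in one interval of length $R$. Jensen's inequality and Lemma~\ref{lem:step} give, for every $N$,
\begin{equation}\label{eq:sum}
\sum_{n<N}\psi(e_n,R)
\;\le\;\sum_{n<N}\E\,\psi(\Var_nD,\osc\mu^n)
\;\le\;\kappa\sum_{n<N}\bigl(\E\mu_*^{n+1}-\E\mu_*^n\bigr)
\;\le\;\kappa R .
\end{equation}
For $\eta>0$, each $n$ with $e_n\ge\eta$ contributes at least $\psi(\eta,R)>0$ to the left side. Therefore $e_n\to0$, which says that $\E_nD\to D$ in $L^2$. An $L^2$-bounded martingale converges almost surely, so
\begin{equation}\label{eq:diff}
\mu^n(\theta)-\mu^n(\theta')\longrightarrow F(\theta)-F(\theta')\qquad\text{almost surely.}
\end{equation}
With probability one, this holds for all of the finitely many pairs $\theta,\theta'$ at once. Each suboptimal design then eventually has a smaller posterior mean than an optimal one, so $\rec^N$ maximizes $F$ on $\bar\Theta$ for all large $N$.
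\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

It remains to bound the gradient of $F$ under the prior, which does not involve the algorithm. We use two textbook facts about centered Gaussian variables with variances at most $\sigma^2$.
\begin{enumerate}
\item[(i)] The maximum of $J$ such variables has mean at most $\sigma\sqrt{2\log J}$ \citep[Section~2.5]{blm}.
\item[(ii)] If they form a continuous Gaussian process $g$ on a compact set, then $\E\max g<\infty$ and $\Prob(\max g>\E\max g+\sigma t)\le e^{-t^2/2}$ for $t>0$. This is the Borell--TIS inequality \citep[Theorem~2.1.1]{at}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We may assume $r>0$. Let $g=\pm\partial_iF$, so that $\E(g(x)-g(y))^2\le2L_i\|x-y\|$ on $C$. Choose nested sets $C_0\subseteq C_1\subseteq\cdots$, where $C_j$ is a maximal subset of $C$ with pairwise distances greater than $r4^{-j}$. Then $C_0$ is a single point, and comparing volumes gives $|C_j|\le(1+2\cdot4^j)^m\le9^{jm}$ for $j\ge1$. Each point of $C_j$ is within $r4^{1-j}$ of a point of $C_{j-1}$. Applying (i) to the corresponding $|C_j|$ increments of $g$ yields
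\[
\E\max_{C_j}g-\E\max_{C_{j-1}}g\le2^{2-j}\sqrt{j\,mrL_i\log9}.
\]
We have $\sum_{j\ge1}j2^{2-j}=8$ and $8\sqrt{\log9}<12$. Summing over $j$ and using continuity and monotone convergence, we obtain $\E\max_Cg\le12\sqrt{mrL_i}$.

Now apply (ii) with $t=\sqrt{2\log(2m/\delta)}$ to each of the $2m$ processes $\pm\partial_iF$. With probability at least $1-\delta$, we have $|\partial_iF|\le L_\delta^i$ on $C$ for all $i$, so $F$ is $\|L_\delta\|$-Lipschitz on the convex set $C$. A maximizer of $F$ on $\Theta$ lies within distance $d$ of $\bar\Theta$, so on this event $\max_{\bar\Theta}F\ge\max_\Theta F-d\|L_\delta\|$. The claim follows from Theorem~\ref{thm:finite}.
\end{proof}

\section{Further Consequences}\label{app:more}

We keep the notation of Appendix~\ref{app:main}.

\begin{corollary}
For $N>\kappa$, define $t_N>0$ by $\Prob(|Z|\ge t_N)=\kappa/N$. For every pair of designs,
\[
\E(D-\E_ND)^2\le 8BR/t_N=O\bigl((\log N)^{-1/2}\bigr).
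\]
\end{corollary}

\begin{proof}
The errors $e_n$ are nonincreasing, so \eqref{eq:sum} gives $\psi(e_N,R)\le\kappa R/N$. If $e_N>8BR/t_N$, then $e_N|Z|/(4B)-R>R$ whenever $|Z|\ge t_N$. This would give $\psi(e_N,R)>\kappa R/N$.
\end{proof}

The brevity of the proof does not depend on $\bar\Theta$ being finite. For equal costs, the next statement is due to \citet[Section~4.3]{bbg}.

\begin{corollary}
Theorem~\ref{thm:finite} remains true if $\bar\Theta$ is a compact metric space and $f$ has continuous sample paths. The noise variance may be any bounded, measurable, nonnegative function of the experiment, and $a^n$ need only maximize $\nu^n/c$ up to a deterministic error $\epsilon_n\to0$.
\end{corollary}

\begin{proof}
The functions $\mu^n$ and $s$ are continuous, and $R<\infty$ by (ii). Choose $B>0$ so that $B^2$ bounds $\Var F$ plus the noise variance. Set $s=0$ when the denominator in \eqref{eq:update} vanishes; in the proof of Lemma~\ref{lem:step}, this can happen only if $v=0$. Since $\nu^n\ge0$ by convexity, that proof gives the lemma with $q_{\min}\tau_{\max}\epsilon_n$ added on the right. The numbers $\E\nu^n(a^n)$ are nonnegative with sum at most $R$. Hence $\psi(e_n,R)\to0$, and \eqref{eq:diff} holds for each pair of designs.

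Let $w_j$ be the supremum of $|F(x)-F(y)|$ over pairs at distance less than $1/j$. Then $\E w_j\to0$ by dominated convergence, and the same supremum for $\mu^n$ is at most $\E_nw_j$. Applying \eqref{eq:diff} to the centers of a finite cover by open balls of radius $1/j$ gives, almost surely,
\[
\limsup_{n\to\infty}\,\osc(F-\mu^n)\le2w_j+2\lim_{n\to\infty}\E_nw_j .
\]
The right side has mean at most $4\E w_j$ by Fatou's lemma, so the left side is zero almost surely. Finally, $0\le\max_{\bar\Theta}F-F(\rec^n)\le\osc(F-\mu^n)$.
\end{proof}

\end{document}
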